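# The "Law" of the Unconscious Contrastive Learner without Uniformity: Sharp Rates for Unpaired Modalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoders trained on pairs $(A,B)$ and $(B,C)$ are routinely used to compare $A$ with $C$. Che and Eysenbach (2025) justified this practice under three exact assumptions: conditional independence, perfect critics, and uniform representations. We replace uniformity by a dimension condition on a single modality, and the other two assumptions by error terms. It suffices that one modality places some of its mass on the sphere $\mathbb S^{d-1}$ with dimension greater than $d-2$, and this threshold is sharp. If the trained pairs have excess InfoNCE risk $\varepsilon$, direct comparison has excess risk at most $(\sqrt{I(A;C\mid B)}+\varepsilon^{\alpha/2-o(1)})^2$. Here $\alpha=1$ when that modality is $A$ or $C$, and $\alpha=1/2$ when it is the bridge $B$. Both exponents are optimal, and for densities bounded below we also determine the $o(1)$ term to leading order. The analysis extends to graphs of modalities and to retrieval after training with any batch size.

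## 1 Introduction

The "Law" of the Unconscious Contrastive Learner (Che and Eysenbach, 2025, Lemma 2) says that the likelihood ratio between two unpaired modalities is an increasing function of their cosine similarity. Its hypotheses leave two questions open. *First*, it requires three exactly uniform marginals. How much of this is needed? *Second*, it requires exact critics and exact conditional independence. What survives when these hold only approximately?

We answer both questions using two ideas. The *first* is that symmetric InfoNCE fits two conditional models to one joint distribution. Both can be accurate only if their partition functions are nearly constant on the data. The *second* is that these partition functions are restrictions of entire functions. Near-constancy on a large enough set therefore controls them everywhere, and forces the marginals to be nearly uniform in the weak sense that the "Law" needs.

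Write $L(\varepsilon)=\log(1/\varepsilon)/\log\log(1/\varepsilon)$, so that $2^{L(\varepsilon)}=\varepsilon^{-o(1)}$. Under conditional independence, we obtain the following for every fixed dimension and temperature. The first two rows are matching upper and lower bounds.

| What is assumed about the marginals | Worst-case excess risk of direct comparison |
|---|---|
| $A$ or $C$ has density bounded below | $\varepsilon\cdot 2^{(1+o(1))L(\varepsilon)}$ |
| $B$ has density bounded below | $\sqrt\varepsilon\cdot 2^{(1+o(1))L(\varepsilon)}$ |
| Supports have dimension $d-2$ | Does not tend to $0$ |

The exponents $1$ and $1/2$ persist when "density bounded below" is weakened to the dimension condition of Section 3.3. That condition allows a marginal confined to a small cap, or a singular one.

## 2 Related Work

ImageBind (Girdhar et al., 2023) and LanguageBind (Zhu et al., 2023) rely on comparing modalities that were never paired. The closest theory is that of Che and Eysenbach (2025). We take from them the problem, the marginalization over the bridge, and the von Mises–Fisher integral. More recently, Xie et al. (2026) analyze how a regularizer for unpaired transfer affects alignment with the anchor, and Balestriero and LeCun (2026) bound how well any encoder can align with an anchor. We know of no earlier rate for recovering the unpaired likelihood ratio by direct comparison without assuming uniformity.

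One line of work we use concerns geometry. Wang and Isola (2020) show that the uniform distribution uniquely minimizes their uniformity loss. Their argument rests on strict positive definiteness of the exponential kernel, as does our Lemma 3. Zimmermann et al. (2021) study identifiability with uniform latents and von Mises–Fisher conditionals. Cai et al. (2026) study the population partition functions of symmetric InfoNCE and show that they can sustain a modality gap. We study the same functions when the loss is close to its optimum over all critics.

A second line concerns statistical transfer. Oko et al. (2025) and Li et al. (2026) bound zero-shot error by contrastive excess risk, and Mehta and Harchaoui (2025) isolate the cost of residual conditional dependence. Their predictors average over the intermediate modality, and the first step of our Lemma 2 is in this spirit. Our question is what it costs to omit the averaging.

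Our analytic tools also have precedents. Lemma 4 is a spherical version of the Remez inequalities on fractal sets of Brudnyi and Brudnyi (2006). Lemma 5 uses the truncation method of stable extrapolation (Demanet and Townsend, 2016; Batenkov et al., 2018). We prove the versions we need.

## 3 Preliminaries

### 3.1 Problem Statement

Let $(A,B,C)$ have law $P$ on standard Borel spaces. Fix $d\ge2$ and an inverse temperature $\kappa>0$. The representations $X=\phi_A(A)$, $Y=\phi_B(B)$, $Z=\phi_C(C)$ lie on $\mathbb S=\mathbb S^{d-1}$ and have laws $\mu_A,\mu_B,\mu_C$. We write $x,y,z$ for the representations of data points $a,b,c$, and $\sigma$ for the uniform probability measure on $\mathbb S$. The goal is to infer the relation between $A$ and $C$ from $X\cdot Z$.

Constants in $\lesssim$ and $O(\cdot)$ depend only on $d$ and $\kappa$ unless stated otherwise. For a signed measure, $\|\cdot\|$ is the total variation mass, so Pinsker's inequality reads $\|P-Q\|^2\le2\,\mathrm{KL}(P\|Q)$.

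We use the classical Funk–Hecke expansion (see Atkinson and Han, 2012):
$$e^{\rho\,x\cdot y}=\sum_{\ell\ge0}\lambda_\ell(\rho)\,\Pi_\ell(x,y),\qquad \lambda_\ell(\rho)=\sum_{j\ge0}\frac{(\rho/2)^{\ell+2j}}{j!\,(d/2)_{\ell+j}}. \tag{1}$$
Here $(\cdot)_\ell$ is the rising factorial and $\Pi_\ell$ is the reproducing kernel of the degree-$\ell$ spherical harmonics in $L^2(\sigma)$. It satisfies $|\Pi_\ell|\le(\ell+1)^d$. The series gives
$$\frac{(\rho/2)^\ell}{(d/2)_\ell}\le\lambda_\ell(\rho)\le e^{\rho^2/4}\frac{(\rho/2)^\ell}{(d/2)_\ell},\qquad \ell!\le(d/2)_\ell\le(\ell+1)^d\,\ell!. \tag{2}$$

For a finite signed measure $\eta$ on $\mathbb S$, define
$$\hat\eta(w)=\int e^{w\cdot y}d\eta(y),\qquad k(x,y)=\frac{e^{\kappa x\cdot y}}{\lambda_0(\kappa)},\qquad \mathcal K\eta(x)=\int k(x,y)\,d\eta(y).$$
Then $\mathcal K\sigma=1$, and $k$ is bounded above and below by positive constants. The function in the "Law" is
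$$g(t)=\frac{\lambda_0(\kappa\sqrt{2+2t})}{\lambda_0(\kappa)^2},\qquad\text{so that}\qquad g(x\cdot z)=\int k(x,y)k(y,z)\,d\sigma(y).$$
It is strictly increasing. This is the Bessel function of Che and Eysenbach, normalized and evaluated at $\kappa|x+z|$.

### 3.2 Contrastive learning

A bounded critic $f(a,b)$ defines two models of $P_{AB}$. Their densities with respect to $P_A\otimes P_B$ are
$$Q_f^{\to}:\ \frac{e^{f(a,b)}}{\int e^{f(a,b')}dP_B(b')},\qquad\qquad Q_f^{\leftarrow}:\ \frac{e^{f(a,b)}}{\int e^{f(a',b)}dP_A(a')}.$$
In the large-batch limit, the symmetric InfoNCE loss of $f$ exceeds its infimum over all critics by
$$\mathcal E_{AB}(f)=\tfrac12\mathrm{KL}(P_{AB}\|Q_f^\to)+\tfrac12\mathrm{KL}(P_{AB}\|Q_f^\leftarrow)$$
(see Poole et al., 2019; Oko et al., 2025). We say that the *training risk is at most $\varepsilon$* if
$$\mathcal E_{AB}(\kappa x\cdot y)+\mathcal E_{BC}(\kappa y\cdot z)\le\varepsilon.$$

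Let $R$ be the probability measure proportional to $g(x\cdot z)\,P_A\otimes P_C$. We measure the error of the "Law" by
$$\mathcal R=\mathrm{KL}(P_{AC}\|R).$$
Jensen's inequality, applied to each log-partition function, gives $\mathcal E_{AC}(\log g(x\cdot z))\le\mathcal R$. We prove upper bounds for $\mathcal R$ and lower bounds for $\mathcal E_{AC}$, so both apply to both quantities.

### 3.3 Key assumptions

The original "Law" assumes:

1. $A\perp C\mid B$, that is, $I(A;C\mid B)=0$.
2. The density ratios of $(A,B)$ and $(B,C)$ are constant multiples of $k$. This makes the training risk $0$.
3. $\mu_A=\mu_B=\mu_C=\sigma$.

Our main theorem assumes only that one marginal has one of the following properties.

**Definition.** A probability measure $\mu$ on $\mathbb S$ is *$(s,\Lambda)$-spread*, where $d-2<s\le d-1$, if some probability measure $\mu_0\le\Lambda\mu$ gives mass at most $\Lambda t^s$ to every cap of angular radius $t$. It is *$\Lambda$-full* if $\sigma\le\Lambda\mu$.

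Full measures are spread. So is every measure with a nonzero absolutely continuous part, for suitable $\Lambda$.

## 4 Bayesian Reasoning without Uniform Representations

We first bound $\mathcal R$ using a weak distance between $\mu_B$ and $\sigma$. We then show that low training risk makes this distance small.

### 4.1 Marginalization with Imperfect Critics

**Lemma 1.** *Suppose the training risk is at most $\varepsilon$, and let $c_1=\iint k\,d\mu_A\,d\mu_B$. Then*
$$\int|\mathcal K\mu_B-c_1|\,d\mu_A+\int|\mathcal K\mu_A-c_1|\,d\mu_B\lesssim\sqrt\varepsilon .$$
*The same holds for $(B,C)$ with $c_2=\iint k\,d\mu_B\,d\mu_C$.*

This is the step that uses the symmetry of the loss.

*Proof.* By Pinsker's inequality, $Q^\to$ and $Q^\leftarrow$ are both within $O(\sqrt\varepsilon)$ of $P_{AB}$. Hence
$$\iint k(x,y)\left|\frac1{\mathcal K\mu_B(x)}-\frac1{\mathcal K\mu_A(y)}\right|d\mu_A(x)\,d\mu_B(y)\lesssim\sqrt\varepsilon.$$
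Since $k$ is bounded above and below, $\iint|\mathcal K\mu_B(x)-\mathcal K\mu_A(y)|\,d\mu_A\,d\mu_B\lesssim\sqrt\varepsilon$. Both functions have mean $c_1$. Moving either integral inside the absolute value proves the claim. ∎

The distance we need is
$$\Delta(\nu)=\sup_{|w|\le2\kappa}|\hat\nu(w)-\hat\sigma(w)|.$$

**Lemma 2.** *If the training risk is at most $\varepsilon$, then*
$$\sqrt{\mathcal R}\le\sqrt{I(A;C\mid B)}+O\big(\sqrt\varepsilon+\Delta(\mu_B)\big).$$
*If $g(x\cdot z)$ is replaced by $\int k(x,y)k(y,z)\,d\mu_B(y)$ in the definition of $R$, the bound holds without $\Delta(\mu_B)$.*

The second statement covers the LogSumExp method of Che and Eysenbach with infinitely many bridge samples.

*Proof.* Let $Q$ have density $k(x,y)k(y,z)/(\mathcal K\mu_A(y)\,\mathcal K\mu_C(y))$ with respect to $P_A\otimes P_B\otimes P_C$. Under $Q$, we draw $B\sim P_B$ and then draw $A$ and $C$ independently from the model conditionals. Data processing and the chain rule give
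$$D:=\mathrm{KL}(P_{AC}\|Q_{AC})\le \mathrm{KL}(P\|Q)\le I(A;C\mid B)+2\varepsilon.$$
By Lemma 1, the density of $Q_{AC}$ is, uniformly in $x$ and $z$,
$$\frac{\hat\mu_B(\kappa(x+z))}{c_1c_2\,\lambda_0(\kappa)^2}+O(\sqrt\varepsilon)=\frac{g(x\cdot z)}{c_1c_2}+O\big(\sqrt\varepsilon+\Delta(\mu_B)\big). \tag{3}$$
This density and $g/(c_1c_2)$ are bounded above and below, and $Q_{AC}$ and $R$ both have mass one. So $\psi=\log(dQ_{AC}/dR)$ satisfies $|\psi|\le \gamma$ for some $\gamma\lesssim\sqrt\varepsilon+\Delta(\mu_B)$.

Hoeffding's lemma gives $0=\log\mathbb E_Qe^{-\psi}\le-\mathbb E_Q\psi+\gamma^2/2$. Together with Pinsker's inequality, this yields
$$\mathcal R=D+\mathbb E_P\psi\le D+\gamma\sqrt{2D}+\gamma^2/2=\big(\sqrt D+\gamma/\sqrt2\big)^2.$$
For the second statement, use the left side of (3). ∎

### 4.2 Building intuition via exact critics

When the training risk is zero, a short argument shows why uniformity need not be assumed.

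**Lemma 3.** *Suppose the training risk is $0$. Then either $\mu_A=\mu_B=\mu_C=\sigma$, or each of the three supports lies in the zero set of a nonzero real-analytic function on $\mathbb S$.*

Such a zero set is covered by countably many smooth hypersurfaces, so it has Hausdorff dimension at most $d-2$. Thus Assumptions 1 and 2 already give the original conclusion $p(c\mid a)/p(c)=g(x\cdot z)$ once any one support has larger dimension.

*Proof.* Suppose the support of one marginal $\mu$ lies in no such zero set. Let $\nu$ be the marginal of a modality paired with it. By Lemma 1 and continuity, the analytic function $\mathcal K(\nu-c\sigma)$ vanishes on the support of $\mu$ for some constant $c$. It therefore vanishes on $\mathbb S$.

Every $\lambda_\ell(\kappa)$ is positive, so by (1) the measure $\nu-c\sigma$ annihilates all spherical harmonics. Hence $\nu=c\sigma$, and $c=1$. Now $\nu$ has full support, and we repeat the argument starting from $\nu$. ∎

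This argument gives no rate. Lemma 1 controls $\hat\mu_B$ on part of the sphere of radius $\kappa$, whereas Lemma 2 needs the whole ball of radius $2\kappa$. The next section quantifies the passage from one to the other.

### 4.3 The "Law" without Uniformity

**Lemma 4.** *If $\mu$ is $(s,\Lambda)$-spread, there is $\tau=\tau(d,s,\Lambda)\ge1$ such that every real polynomial $p$ of degree at most $n$ satisfies*
$$\sup_{\mathbb S}|p|\le\Lambda(n+1)^d\,\tau^n\int|p|\,d\mu.$$
*If $\mu$ is $\Lambda$-full, this holds with $\tau=1$.*

The proof is in Appendix A.

**Lemma 5.** *Let $\mu$ and $\tau$ be as in Lemma 4, and fix $q\ge2$. Let $\nu$ be a probability measure and $0\le c\le e^\kappa$. If $\int|\mathcal K\nu-c|\,d\mu\le\delta$, then, as $\delta\to0$,*
$$\sup_{|w|\le q\kappa}|\hat\nu(w)-\hat\sigma(w)|\le\delta\,(q\tau)^{(1+o(1))L(\delta)}.$$
*The $o(1)$ depends only on $d,\kappa,q,\Lambda,\tau$.*

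*Proof.* Constants here may depend on these five parameters. Let $n$ be the least integer with $\kappa^n/n!\le\delta$. Stirling's formula gives $n=(1+o(1))L(\delta)$.

Put $\eta=\nu-c\sigma$ and $F=\mathcal K\eta=\mathcal K\nu-c$. Truncating the exponential series gives a polynomial $p$ of degree at most $n$ with $\sup_{\mathbb S}|F-p|\lesssim\kappa^n/n!\le\delta$. Thus $\int|p|\,d\mu\lesssim\delta$, and Lemma 4 gives
$$\sup_{\mathbb S}|F|\lesssim(n+1)^d\tau^n\delta.$$

Let $\eta_\ell(x)=\int\Pi_\ell(x,y)\,d\eta(y)$, so that $\hat\eta(\rho x)=\sum_\ell\lambda_\ell(\rho)\eta_\ell(x)$. We have two bounds:
$$|\eta_\ell(x)|\lesssim(\ell+1)^d,\qquad \lambda_\ell(\kappa)|\eta_\ell(x)|=\lambda_0(\kappa)\left|\int\Pi_\ell(x,\cdot)F\,d\sigma\right|\lesssim(\ell+1)^d\sup_{\mathbb S}|F|.$$
For $\rho\le q\kappa$, (2) gives $\lambda_\ell(\rho)\lesssim q^\ell\lambda_\ell(\kappa)$ and $\lambda_\ell(\rho)\lesssim(q\kappa)^\ell/\ell!$. Splitting the sum at $n$,
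$$|\hat\eta(\rho x)|\lesssim(n+1)^dq^n\sup_{\mathbb S}|F|+\sum_{\ell>n}(\ell+1)^d\frac{(q\kappa)^\ell}{\ell!}\lesssim(n+1)^{2d}(q\tau)^n\delta.$$
For the tail we used $(n+j)!\ge n!\,j!$ and $n+j+1\le(n+1)(j+1)$.

Taking $\rho=0$ bounds $|1-c|$ by the same quantity. Since $\hat\nu-\hat\sigma=\hat\eta+(c-1)\hat\sigma$, the lemma follows. ∎

**Theorem 1 (The "Law" without uniformity).** *Consider any joint law and any encoders with training risk at most $\varepsilon$. Suppose one marginal is $(s,\Lambda)$-spread or $\Lambda$-full, and let $\tau$ be as in Lemma 4. Put $\alpha=1$ if that marginal is $\mu_A$ or $\mu_C$, and $\alpha=1/2$ if it is $\mu_B$. Then, as $\varepsilon\to0$,*
$$\sqrt{\mathcal R}\le\sqrt{I(A;C\mid B)}+\sqrt{\omega(\varepsilon)},\qquad \omega(\varepsilon)=\varepsilon^\alpha\,(2\tau^\alpha)^{(1+o(1))L(\varepsilon)}=\varepsilon^{\alpha-o(1)}.$$
*The function $\omega$ depends only on $d,\kappa,s,\Lambda,\alpha$. In particular, $\mathcal R\le I(A;C\mid B)$ when the training risk is $0$.*

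The original "Law" is the case of zero training risk, zero conditional information and uniform marginals.

*Proof.* Write $L=L(\varepsilon)$, and note that $L(\varepsilon^{\beta+o(1)})=(\beta+o(1))L$ for $\beta>0$. By Lemma 2 it suffices to show $\Delta(\mu_B)\le\sqrt{\omega(\varepsilon)}$, since constant factors are absorbed in the $o(1)$.

*The marginal is $\mu_A$ or $\mu_C$.* Lemma 1 lets us apply Lemma 5 with $\nu=\mu_B$, $q=2$ and $\delta$ a constant multiple of $\sqrt\varepsilon$. This gives
$$\Delta(\mu_B)\le\varepsilon^{1/2}(2\tau)^{(1/2+o(1))L},$$
as required.

*The marginal is $\mu_B$.* The same argument with the roles exchanged gives $\Delta(\mu_A)\le\varepsilon^{1/2}(2\tau)^{(1/2+o(1))L}$. We pass this information back to the bridge. Put $\eta=\mu_B-c_1\sigma$ and $F=\mathcal K\eta$. Expanding the square,
$$\int F^2\,d(\sigma-\mu_A)=\frac1{\lambda_0(\kappa)^2}\iint(\hat\sigma-\hat\mu_A)\big(\kappa(y+y')\big)\,d\eta(y)\,d\eta(y').$$
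Since $F$ is bounded, Lemma 1 gives $\int F^2d\mu_A\lesssim\sqrt\varepsilon$. Therefore
$$\Big(\int|F|\,d\sigma\Big)^2\le\int F^2\,d\sigma\lesssim\sqrt\varepsilon+\Delta(\mu_A). \tag{4}$$
Apply Lemma 5 again, now with the $1$-full measure $\sigma$ and $\delta=\varepsilon^{1/4}(2\tau)^{(1/4+o(1))L}$. We obtain
$$\Delta(\mu_B)\le\delta\,2^{(1/4+o(1))L}=\varepsilon^{1/4}(4\tau)^{(1/4+o(1))L},$$
which is $\sqrt{\omega(\varepsilon)}$ for $\alpha=1/2$. ∎

**Discrete marginals.** The proof uses the spread marginal only once, to integrate a function with Lipschitz constant $O(1)$. So if a marginal is within Wasserstein-1 distance $w$ of a spread measure, the theorem holds with $\varepsilon+w^2$ in place of $\varepsilon$.

### 4.4 Extension to Many Modalities and Finite Batches

Let the modalities be the vertices of a fixed finite connected graph. Each edge $e$ is trained with its own inverse temperature $\kappa_e$, and the training risk is the sum over edges.

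**Theorem 2.** *Suppose the training risk is at most $\varepsilon$, and the vertices in a nonempty set $\mathcal S$ have $(s,\Lambda)$-spread marginals. Let $M_0,\dots,M_m$, with $m\ge2$, be a path whose modalities form a Markov chain. Suppose every interior vertex of the path has a neighbor within distance $h$ of $\mathcal S$. Then*
$$\mathcal E_{M_0M_m}\big(\log G(\phi_{M_0}\cdot\phi_{M_m})\big)\le\varepsilon^{2^{-h}-o(1)},$$
*where $G$ is a strictly increasing function determined by $d$ and the temperatures on the path. For every $h$ the exponent is optimal, already when $d=2$.*

Thus one spread modality suffices for the whole graph. The proof is in Appendix B.

Theorem 2 also covers a simple modality gap. Suppose $\phi_M=o_M+\rho_Mu_M$, where $u_M$ is a unit vector in a common subspace $V$ with $\dim V\ge 2$, and $o_M\perp V$ and $\rho_M>0$ are fixed. InfoNCE ignores additive constants, so we may apply the theorem to the $u_M$ inside $V$, with $\kappa_{MM'}=\kappa\rho_M\rho_{M'}$.

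Next consider retrieval. The true partner of a query $A$ is placed at a uniformly random position among independent draws from $P_C$.

**Corollary 1.** *Assume the marginal condition of Theorem 1. Suppose the expected symmetric InfoNCE losses with some batch size $N\ge2$ exceed their infima over all critics by at most $\varepsilon$ in total. Then, for any number of candidates and any cutoff, the recall of cosine ranking is within*
$$\sqrt{2I(A;C\mid B)}+\varepsilon^{\alpha/2-o(1)}$$
*of the best recall achievable from the raw data. The bound is uniform in $N$.*

The proof is in Appendix C.

## 5 When the "Law" Does Not Hold

This section shows that the dimension threshold, the conditional information term and the rates in Theorem 1 cannot be improved.

### 5.1 The dimension threshold and conditional dependence

Let $U-V-W$ be the Markov chain on $\mathbb S^{d-2}$ with uniform marginals and density ratios proportional to $e^{3\kappa u\cdot v/5}$ and $e^{3\kappa v\cdot w/5}$. Let $S_1,S_2$ be independent fair signs, independent of the chain. With identity encoders, take
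$$X=(\tfrac35U,\tfrac45S_1),\qquad Y=(V,0),\qquad Z=(\tfrac35W,\tfrac45S_2).$$
Assumptions 1 and 2 hold, and every marginal gives mass $O(t^{d-2})$ to caps of radius $t$.

The true ratio for $(A,C)$ is a strictly increasing function of $U\cdot W$, while
$$X\cdot Z=\frac{9\,U\cdot W+16\,S_1S_2}{25}.$$
Cosine similarity therefore ranks the least likely candidate with $S_2=S_1$ above the most likely candidate with $S_2\ne S_1$. In particular $\mathcal R>0$, so Theorem 1 fails at $s=d-2$.

For the conditional information term, start from a model satisfying Assumptions 1–3. Append to $A$ and $C$ a pair of correlated bits, independent of the rest and ignored by the encoders. The training risk stays $0$, and $\mathcal R=I(A;C\mid B)$ exactly.

### 5.2 Matching lower bounds

**Theorem 3.** *Fix $d\ge2$, $\kappa>0$ and $\Lambda>1$. For each $\alpha\in\{1,1/2\}$ and all small $\varepsilon$, there is a Markov chain $A-B-C$ with training risk at most $\varepsilon$ and $\Lambda$-full $\mu_B$ such that*
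$$\inf_f\ \mathcal E_{AC}\big(f(x\cdot z)\big)\ge\varepsilon^\alpha\,2^{(1-o(1))L(\varepsilon)}.$$
*The infimum is over all bounded measurable $f$. For $\alpha=1$ we may also take $\mu_A=\mu_C=\sigma$.*

So no recalibration of cosine similarity improves the worst-case rate. By Lemma 2, LogSumExp has excess risk $O(\varepsilon)$ on the same examples.

*Proof.* We use identity encoders and a large integer $n$.

**Marginals.** Put
$$\zeta(x)=x_1+ix_2,\qquad H(x)=\operatorname{Im}\zeta(x)^n,\qquad t=1-1/\Lambda,\qquad a_n=\frac{(\kappa/2)^n}{n!}.$$
The polynomial $H$ is harmonic and homogeneous of degree $n$, with $|H|\le1$ on $\mathbb S$. Take $\mu_B=\nu=(1+tH)\sigma$, which is $\Lambda$-full. By (1),
$$\hat\nu(w)=\lambda_0(|w|)+t\,\lambda_n(|w|)\,H(w/|w|). \tag{5}$$

We take $\mu_A=\mu_C=\mu$, where:

- For $\alpha=1$, $\mu=\sigma$. Set $\xi_n=a_n$.
- For $\alpha=1/2$, $\mu$ is obtained from $\sigma$ by replacing $\arg\zeta(x)$ with an independent uniform multiple of $\pi/n$. Set $\xi_n=a_{2n}$.

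In both cases,
$$|\mathcal K\nu-1|\lesssim\xi_n\ \text{ on }\operatorname{supp}\mu,\qquad |\mathcal K\mu-1|\lesssim\xi_n\ \text{ on }\mathbb S. \tag{6}$$
For $\alpha=1$ this follows from (2) and (5). For $\alpha=1/2$, the polynomial $H$ vanishes on $\operatorname{supp}\mu$, which gives the first bound. For the second, use the Bessel expansion $e^{\rho\cos\theta}=\sum_{j\in\mathbb Z}I_{|j|}(\rho)e^{ij\theta}$ with $0\le\rho\le\kappa$ in the first two coordinates. Averaging over the $2n$ angles keeps only frequencies divisible by $2n$. Hence $|\mathcal K\mu-1|\lesssim\sum_{j\ge1}I_{2nj}(\kappa)\lesssim a_{2n}$.

**Joint law.** With $c=\iint k\,d\mu\,d\nu$, define
$$r(x,y)=k(x,y)-\mathcal K\nu(x)-\mathcal K\mu(y)+c+1. \tag{7}$$
Integrating $r$ in either variable gives $1$. By (6), $r=k+O(\xi_n)$ on the support of $\mu\otimes\nu$, so $r>0$ there for large $n$. Give $(A,B,C)$ the density $r(x,y)r(z,y)$ with respect to $\mu\otimes\nu\otimes\mu$.

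For each trained pair, both model densities are also $k+O(\xi_n)$, and they are bounded below. Since $\mathrm{KL}\le\chi^2$, the training risk is at most $K\xi_n^2$ for a constant $K$. The density ratio of $(A,C)$ is
$$r_{AC}(x,z)=\frac{\hat\nu(\kappa(x+z))}{\lambda_0(\kappa)^{2}}+O(\xi_n).$$

**A symmetry of every cosine critic.** Let $T$ rotate the first two coordinates by $\pi/n$, acting on both $x$ and $z$. It preserves $\mu\otimes\mu$ and $x\cdot z$, so it preserves $Q_f^\to$ and $Q_f^\leftarrow$. Each of these is therefore at distance at least $\frac12\|P_{AC}-TP_{AC}\|$ from $P_{AC}$. By Pinsker's inequality,
$$\mathcal E_{AC}\big(f(x\cdot z)\big)\ge\tfrac18\|P_{AC}-TP_{AC}\|^2. \tag{8}$$
Since $H\circ T=-H$, (2) and (5) give
$$\|P_{AC}-TP_{AC}\|\ge\frac{2t\,a_n}{\lambda_0(\kappa)^2(n+1)^d}\ \mathbb E_{\mu\otimes\mu}|H(x+z)|-O(\xi_n).$$

To bound the expectation, put $H_l(x,z)=\operatorname{Im}\big(\zeta(x)^l\zeta(z)^{n-l}\big)$, so that $H(x+z)=\sum_l\binom nlH_l$. Under $\mu$, the angle $\theta=\arg\zeta$ is independent of $|\zeta|$, and $\mathbb Ee^{il\theta}=0$ for $0<|l|<2n$. For $j=\lfloor n/2\rfloor$, it follows that $H_j$ is orthogonal to every other $H_l$. As $|H_j|\le1$,
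$$\mathbb E|H(x+z)|\ge\mathbb E[H(x+z)H_j]=\tfrac12\binom nj\,\mathbb E|\zeta|^{2j}\ \mathbb E|\zeta|^{2(n-j)}=2^{n-o(n)}.$$
The last step holds because the law of $|\zeta|$ does not depend on $n$ and has essential supremum $1$. Since $\xi_n\le a_n$ for large $n$, (8) gives
$$\inf_f\mathcal E_{AC}\big(f(x\cdot z)\big)\ge a_n^2\,4^{n-o(n)}.$$

**Choice of $n$.** Take the least $n$ with $K\xi_n^2\le\varepsilon$. Consecutive values of $\xi_n$ differ by a factor polynomial in $n$, so $\varepsilon=\xi_n^2e^{o(n)}$.

- For $\alpha=1$, we have $L(\varepsilon)\sim2n$, and the lower bound is $\varepsilon\,4^{n-o(n)}$.
- For $\alpha=1/2$, we have $L(\varepsilon)\sim4n$ and $a_n^2=\binom{2n}na_{2n}$, so the lower bound is $\sqrt\varepsilon\,16^{n-o(n)}$.

Both equal $\varepsilon^\alpha2^{(1-o(1))L(\varepsilon)}$. ∎

## 6 Conclusion

The uniformity that the "Law" needs follows from accurate symmetric training as soon as one modality is spread. Our rates also give a worst-case answer to a question left open by Che and Eysenbach, namely when direct comparison can replace marginalization. Under conditional independence, it loses only a subpolynomial factor against the $O(\varepsilon)$ guarantee for LogSumExp if an endpoint is spread. It can lose a square root if only the bridge is spread, and it can be inconsistent if no modality is.

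**Limitations.** The rates are asymptotic at fixed dimension and temperature, and we do not claim that the constants are useful at the scale of current models. The training risk is a population quantity measured against all critics, so it includes the approximation error of the cosine critic. The subpolynomial factor is shown to be sharp for full marginals only. We report no experiments.

## Appendix A. A Remez Inequality for Spread Measures

We prove Lemma 4. The polynomials of degree at most $n$, restricted to $\mathbb S$, form a rotation-invariant subspace of $L^2(\sigma)$ of dimension at most $(n+1)^d$. Its reproducing kernel is bounded by its dimension. Hence $\sup|p|\le(n+1)^d\int|p|\,d\sigma$, which proves the full case.

For the spread case, normalize $\sup_{\mathbb S}|p|=1$ and put $U=-\log|p|\in[0,\infty]$. Fix $\beta\in(d-1-s,\,1)$, which is possible because $s>d-2$. Constants below depend on $d,s,\Lambda$.

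**Great circles.** On a great circle where $p$ is not identically zero, it is a trigonometric polynomial of degree at most $n$. Factoring it and reflecting its roots into the closed unit disc gives
$$U(\theta)=\text{const}-\sum_{j=1}^{J}\log|e^{i\theta}-\zeta_j|,\qquad J\le2n,\quad|\zeta_j|\le1.$$
Each logarithm has mean zero and is at most $\log2$. By the Poisson formula, each is also an average of translates of $\log|e^{i\theta}-1|$. That function has one logarithmic singularity, so its $L^1$ modulus of continuity at scale $t\le\pi$ is $O(t\log(2\pi/t))=O(t^\beta)$. We draw two consequences.

First, choose $x_0$ with $U(x_0)=0$. On every great circle through $x_0$, the mean of $U$ is at most $2n\log2$. In polar coordinates about $x_0$ the angular density of $\sigma$ is bounded, and $U\ge0$. Hence
$$\int U\,d\sigma\lesssim n. \tag{9}$$

Second, given their angle, two independent uniform points can be generated by choosing a uniform great circle and a uniform starting point on it. By (9), $p$ is not identically zero on almost every such circle. Hence, for $t\le\pi$,
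$$\iint_{\angle(x,x')\le2t}|U(x)-U(x')|\,d\sigma(x)\,d\sigma(x')\lesssim n\,t^{d-1+\beta}. \tag{10}$$

**Summing over scales.** Let $U_t(y)$ be the $\sigma$-average of $U$ over the cap of radius $t$ about $y$. Such a cap has measure comparable to $t^{d-1}$. Bound $|U_t(y)-U_{t/2}(y)|$ by the average of $|U(x)-U(x')|$ over $x$ and $x'$ in the two caps. Integrate first over $y\sim\mu_0$, using the cap bound on $\mu_0$, and then apply (10):
$$\int|U_t-U_{t/2}|\,d\mu_0\lesssim t^{-2(d-1)}\cdot t^s\cdot n\,t^{d-1+\beta}=n\,t^{\,s+\beta-(d-1)}.$$
The exponent is positive, so these bounds are summable over $t=\pi2^{-j}$.

Now $U_\pi=\int U\,d\sigma$, and $U_t\to U$ pointwise as $t\to 0$ because $U$ is continuous into $[0,\infty]$. Fatou's lemma and (9) give $\int U\,d\mu_0\le n\log\tau$ for some $\tau=\tau(d,s,\Lambda)$. By Jensen's inequality,
$$\Lambda\int|p|\,d\mu\ge\int e^{-U}d\mu_0\ge\tau^{-n}.\qquad∎$$

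## Appendix B. Graphs of Modalities

We prove Theorem 2. Constants may depend on the graph and its temperatures. Define $\Delta$ using the radius $2\max_e\kappa_e$. Lemma 5 applies on each edge with a suitable $q$.

**Propagation.** We claim that if a vertex $v$ has a neighbor at distance $j$ from $\mathcal S$, then
$$\Delta(\mu_v)\le\varepsilon^{2^{-j-1}-o(1)}.$$
For $j=0$ this follows from Lemmas 1 and 5. For $j\ge1$, that neighbor has $\Delta\le\varepsilon^{2^{-j}-o(1)}$ by induction. Inequality (4) uses no assumption on the marginals, so it applies to this edge. Lemma 5 with $\mu=\sigma$ then gives the claim.

**Marginalization.** Let $k_i$ be the kernel of the $i$th edge of the path, and define
$$G(y_0\cdot y_m)=\int\prod_{i=1}^mk_i(y_{i-1},y_i)\,d\sigma(y_1)\cdots d\sigma(y_{m-1}).$$
Under $Q$, draw $M_1$ from its marginal and generate the rest of the path outward using the model conditionals. The Markov property and the chain rule give $\mathrm{KL}(P\|Q)\le2\varepsilon$, where $P$ is the law of the path.

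In the endpoint density of $Q$, each partition function is evaluated at an interior representation. By Lemma 1, replacing it by a constant costs $O(\sqrt\varepsilon)$, uniformly in the endpoints. After these replacements, each interior $y_i$ appears only through a factor $e^{w\cdot y_i}$ with $|w|\le2\max_e\kappa_e$. Replacing its law by $\sigma$ costs $O(\Delta(\mu_{M_i}))$.

The endpoint density is therefore a constant multiple of $G$, up to a uniform error $\varepsilon^{2^{-h-1}-o(1)}$. The last step in the proof of Lemma 2 gives the stated bound.

**Monotonicity.** Let $g_1,g_2$ be bounded and strictly increasing, and put $g_3(x\cdot z)=\int g_1(x\cdot y)g_2(y\cdot z)\,d\sigma(y)$. Suppose $x\cdot z>x\cdot z'$, and let $y\mapsto y'$ be the reflection exchanging $z$ and $z'$. Then
$$g_3(x\cdot z)-g_3(x\cdot z')=\tfrac12\int\big[g_1(x\cdot y)-g_1(x\cdot y')\big]\big[g_2(y\cdot z)-g_2(y\cdot z')\big]\,d\sigma(y).$$
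Both brackets have the sign of $y\cdot(z-z')$, so the integral is positive. By induction $G$ is strictly increasing.

**Optimality.** Theorem 3 covers $h=0$. For $h\ge1$, let $d=2$ and let $\pi_q$ be uniform on the solutions of $e^{iq\theta}=-1$. Then
$$\hat\pi_q(\rho e^{i\theta})=I_0(\rho)+2\sum_{j\ge1}(-1)^jI_{qj}(\rho)\cos(qj\theta). \tag{11}$$
So $\mathcal K\pi_q$ is constant on the support of $\pi_{2q}$, and $\mathcal K\pi_{2q}$ is constant on the support of $\pi_q$. Integrating shows that the two constants agree. Hence a multiple of $k$ is the density of a coupling of $\pi_q$ and $\pi_{2q}$, and this coupling has zero excess risk.

Take the Markov chain $V_0-V_1-\dots-V_h-B-C$, with $A=V_h$ and marginals
$$\sigma,\ \ \pi_{2^hn},\ \ \pi_{2^{h-1}n},\ \dots,\ \pi_{2n},\ \ \pi_n,\ \ \pi_{2n}.$$
Let $\mathcal S=\{V_0\}$ and consider the path $A-B-C$. Use (7) on the first edge and the exact couplings on the others. The training risk is at most $\varepsilon_n=Ka_{2^hn}^2=n^{-(2+o(1))2^hn}$, for a constant $K$.

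The ratio $r_{AC}$ is proportional to $\hat\pi_n(\kappa(x+z))$, with a factor bounded above and below. The rotation $T$ by $\pi/n$ preserves $\pi_{2n}$. At the pair $x=e^{i\pi/2n}$, $z=e^{-i\pi/2n}$, which has product mass $(2n)^{-2}$, (11) gives
$$|r_{AC}(x,z)-r_{AC}(Tx,Tz)|\gtrsim I_n(\kappa)\ge a_n.$$
By (8), every cosine critic has excess risk at least $n^{-(2+o(1))n}=\varepsilon_n^{2^{-h}+o(1)}$. ∎

## Appendix C. Finite Batches and Retrieval

We prove Corollary 1. In one direction, the batch-$N$ excess risk is the expected KL divergence between the true and model posteriors of the index $J$ of the positive example. Choose another index $J'$ uniformly and reveal the unordered pair $\{J,J'\}$. What remains is the problem with $N=2$. By the chain rule, its excess risk is no larger. We may therefore assume $N=2$.

Let $\mathbb P=P_{AB}(da,db_1)P_B(db_2)$, let $\mathbb P'$ be its image under exchanging $b_1$ and $b_2$, and write $k_i=k(x,y_i)$. Pinsker's inequality for the joint law of the index and the data gives
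$$\left\|\frac{k_2\mathbb P-k_1\mathbb P'}{k_1+k_2}\right\|\lesssim\sqrt\varepsilon.$$
Multiply by $k_1+k_2$, integrate out $b_2$, and divide by $\mathcal K\mu_B(x)$. This yields $\|P_{AB}-Q^\to\|\lesssim\sqrt\varepsilon$. The same argument applies to the other three directions.

These total variation bounds are all that the proof of Lemma 1 uses. So (3) and the bounds on $\Delta(\mu_B)$ in Theorem 1 remain valid. Take $Q$ as in Lemma 2, and compare both $P$ and $Q$ with $P_BP_{A\mid B}P_{C\mid B}$. This gives $\|P-Q\|\le\sqrt{2I(A;C\mid B)}+O(\sqrt\varepsilon)$. By (3),
$$\|P_{AC}-R\|\le\sqrt{2I(A;C\mid B)}+\varepsilon^{\alpha/2-o(1)}.$$

Suppose the query and its partner were drawn from $R$, with distractors still drawn from $P_C$. The posterior probability of candidate $i$ would then be proportional to $g(x\cdot z_i)$, so cosine ranking would be optimal at every cutoff. Replacing $R$ by $P_{AC}$ changes the recall of any rule by at most $\frac12\|P_{AC}-R\|$. Applying this to cosine ranking and to the optimal rule proves the corollary. ∎
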